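# Shrinking the Similarity Table of Friend Model Substitution via Sparse Friend Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Friend model substitution handles client dropout in federated learning (FL) by letting the most similar active client stand in for each missing one. To be ready for any dropout pattern, the server keeps a table of all pairwise similarities among its $K$ clients. This paper asks how much of that table is needed, and finds two sharp thresholds. If dropout does not depend on the server's random choices, $O(K)$ entries bring the total substitution cost within a factor $3+\varepsilon$ of optimal, while any factor below $3$ requires $\Omega(K^2)$ bits. If one summary must serve all dropout patterns simultaneously, $K\,\mathrm{polylog}\,K$ entries give factor $5+\varepsilon$, while any factor below $5$ requires $K^{1+\Omega(1/\log\log K)}$ bits. No cluster structure or similarity gap is assumed. General-purpose metric summaries need polynomially more than linear space for any constant factor.

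## 1 Introduction

In FL, a server trains a model by averaging updates computed by many clients. Some clients miss rounds for reasons the server cannot control, which biases the average. Wang and Xu [1] proposed replacing each missing update with that of a *friend*, an active client with similar data. Their algorithm, FL-FDMS, stores a similarity score for every pair of clients and consults these scores in every round.

This paper studies the table of scores itself. With a million clients it has about $10^{12}$ entries. Wang and Xu reduce the computation by discarding pairs that are evidently not friends. That step relies on a gap between friends and non-friends, and it retains all friendly pairs, of which there may be quadratically many. It is not obvious that anything more can be discarded, since any client may be the last remaining friend of another. How much must the server remember to find good substitutes for whichever clients drop out?

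The usual way to compress a distance table is a spanner or a distance oracle. With near-linear space, these lose a factor of about $\log K/\log\log K$. However, the convergence of FL depends on the *sum* of the substitution errors. We show that this sum can be preserved up to a constant, for any active set, even though individual distances cannot.

**Main Contributions.** (1) We construct a random graph with $O(K)$ edges in which choosing the nearest active client costs at most $3+\varepsilon$ times the optimum in expectation, for each dropout pattern (Theorem 1). (2) We construct a graph with $K\,\mathrm{polylog}\,K$ edges that achieves $5+\varepsilon$ for all patterns at once (Theorem 2). (3) We prove that neither constant can be improved by any data structure of size $K\,\mathrm{polylog}\,K$ (Theorems 3 and 4). (4) We show that the threshold $3$ persists when the server may reweight the active clients freely and is judged only by the error of the aggregate.

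## 2 Related Work

One family of dropout remedies stores past updates at the server [2]. Its memory cost has been reduced by clustering the clients [3] and by projecting updates onto a small subspace [4]. Friend substitution [1] stores similarities instead. To our knowledge, the trade-off between its memory and its error has not been studied.

The closest results concern metric compression. Spanners [5] and distance oracles [6] achieve stretch $2t-1$ with size about $K^{1+1/t}$. For stretch $3$ and $5$, sizes of order $K^{3/2}$ and $K^{4/3}$ are necessary, and stretch $c$ needs size $K^{1+\Omega(1/c)}$. Random trees have linear size and expected stretch $O(\log K)$ [7]. Spanners with slack [8] have linear size and constant average stretch, but they sacrifice each point's nearest neighbors, which are the pairs that matter here. The optimal substitution cost is the $k$-median cost of the active set, and coresets [9] approximate that value. Their size grows with the number of active clients, however, and they do not name substitutes. Euclidean tables compress well [10], but the tables considered here can be arbitrary metrics.

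Our proofs borrow several ideas. The three-hop argument behind the constant $3$ goes back to Hochbaum and Shmoys [11]. We combine it with a size-biased version of random pivoting [12] and the standard device of separating distance scales. Theorem 2 uses the harmonic-sum analysis of greedy set cover [13] and edge sampling in the spirit of cut sparsifiers [14]. Lemma 3 adapts the nearly orthogonal directions used to build Ruzsa–Szemerédi graphs [15, 16]. A separation between "for each" and "for all" guarantees is also known for cut sketches [17].

## 3 Federated Learning with Limited Similarity Memory

Let $\mathcal K=\{1,\dots,K\}$ with $K\ge2$, and let $\Delta^k(w)$ be the random local update of client $k$ from the global model $w$. We take the smallest constants allowed in Assumption 4 of [1],

$$\sigma(i,j)=\sup_w\big(\mathbb E\|\Delta^i(w)-\Delta^j(w)\|^2\big)^{1/2}<\infty .$$

By Minkowski's inequality, $\sigma$ is a metric, with zero distances allowed. We assume that this table is available once, for preprocessing. Learning it is a separate problem, which we do not address.

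For a nonempty active set $S\subseteq\mathcal K$, a *substitution* is a map $\phi:\mathcal K\to S$ that fixes every member of $S$. Its cost, and the smallest possible cost, are

$$C(\phi)=\frac1K\sum_k\sigma(k,\phi(k)),\qquad V(S)=\frac1K\sum_k\sigma(k,S),$$

where $\sigma(k,S)=\min_{s\in S}\sigma(k,s)$.

**Definition 1 (Substitution Scheme).** A $B$-bit scheme consists of an encoder, which maps $\sigma$ to a string of $B$ bits, and a decoder, which maps the string and a set $S$ to a substitution $\phi$. Computation is unrestricted.

- It has *factor $c$ against oblivious dropout* if $\mathbb E\,C(\phi)\le cV(S)$ for every $\sigma$ and $S$. The expectation is over a random seed that the encoder and decoder share for free.
- It has *factor $c$ against adaptive dropout* if it is deterministic and $C(\phi)\le cV(S)$ for every $\sigma$ and $S$.

The first notion covers external causes such as weak batteries or lost signals. The second also covers dropout that reacts to the server's decisions.

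## 4 Convergence Analysis

We first explain why $C(\phi)$ is the quantity to control. In round $t$, substitution changes the aggregate update by

$$e_t=\frac1K\sum_k\big(\Delta^{\phi_t(k)}(w_t)-\Delta^k(w_t)\big).$$

Theorem 1 of [1] assumes $L$-smooth objectives, unbiased gradients, and bounded local and global variance. For $E$ local steps and learning rates with $\eta_L\le 1/(8EL)$ and $\eta\eta_L\le1/(4EL)$, it states that

$$\min_{t<T}\mathbb E\|\nabla f(w_t)\|^2\le\frac{f_0-f_*}{c_0\eta\eta_LET}+\Phi+\Psi,\qquad \Psi=\frac{\kappa}{T}\sum_{t<T}\mathbb E\|e_t\|^2 .$$

Here $f$ is the global objective, $f_0-f_*$ is the initial gap, $c_0$ is a constant, $\kappa=(1+3\eta\eta_LLE)/(c_0E^2)$, and $\Phi$ does not depend on dropout. When $\phi_t$ is chosen independently of the mini-batches of round $t$, Minkowski's inequality gives

$$\mathbb E\|e_t\|^2\le\mathbb E\big[C(\phi_t)^2\big].\tag{1}$$

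Suppose at most $\alpha K$ clients drop out and each has an active friend within distance $\sigma_F$, which is the *friend presence* assumption of [1]. The full table then gives their benchmark $\Psi\le\Psi^*=\kappa\alpha^2\sigma_F^2$.

A server could also skip naming substitutes and directly choose weights $\lambda_s\ge0$ on $S$ with $\sum_s\lambda_s=K$. The worst-case error of its aggregate is

$$\mathrm{Err}(\lambda)=\sup\Big\{\frac1K\Big|\sum_{s\in S}\lambda_sg_s-\sum_kg_k\Big| : g\in\mathbb R^K,\ |g_i-g_j|\le\sigma(i,j)\ \ \forall i,j\Big\}.$$

A *reweighting scheme* is defined as in Definition 1, with $\lambda$ and $\mathrm{Err}(\lambda)$ in place of $\phi$ and $C(\phi)$. The weights $\lambda_s=|\phi^{-1}(s)|$ satisfy $\mathrm{Err}(\lambda)\le C(\phi)$. The classical choice $g_k=\sigma(k,S)$ shows that $\mathrm{Err}(\lambda)\ge V(S)$ for every $\lambda$. Thus $V(S)$ is also the optimum for reweighting.

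Every metric $\sigma$ and every admissible $g$ arise in FL. To see this, use one exact gradient step in one dimension. Give client $k$ the derivative $w+\psi_k(w)$, where $\psi_k$ linearly interpolates $\psi_k(0)=g_k$ and $\psi_k(j)=\sigma(k,j)$ for $j\in\mathcal K$, and is constant outside $[0,K]$.

## 5 Sparse Friend Graphs

Both of our schemes store a graph $H$ on the clients in which an edge $ij$ has length $\sigma(i,j)$. Its shortest-path distance satisfies $d_H\ge\sigma$. In each round, the server assigns every inactive client to its nearest active client in $H$, so

$$C(\phi)\le\frac1K\sum_kd_H(k,S).$$

One run of Dijkstra's algorithm does this in $O(|H|+K\log K)$ time, where $|H|$ is the number of edges. Throughout, $\varepsilon\in(0,1]$.

### 5.1 Algorithm

The idea is that a few *leaders* can reach all of their friends in $H$, and every other client relies on a nearby leader. Leaders are far apart, so their friend lists are disjoint and cheap to store. They are drawn so that each client leads exactly one client in expectation. A client whose friends have all dropped out therefore harms only one client on average.

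Let $\theta=\varepsilon/20$, and let $m$ be the least integer with $(1+\theta)^m\ge1/\theta$. Let $\sigma_{\min}$ be the smallest positive entry of the table, or $1$ if there is none. For each $a\in\{0,\dots,m-1\}$, perform one *run* with the radii

$$r_0=0,\qquad r_j=\sigma_{\min}(1+\theta)^{a+(j-1)m}\quad(j\ge1),$$

and set $\rho_{-1}=0$ and $\rho_j=2r_j+3\rho_{j-1}$. At the start of a run, each client leads a group containing only itself. Level $j=0,1,\dots$ consists of two steps.

**Merging.** Unmark all leaders, and repeat the following while an unmarked leader remains. Draw an unmarked leader $v$ with probability proportional to its group size. Retire every other unmarked leader $u$ with $\sigma(u,v)\le2(r_j+\rho_{j-1})$, merge its group into that of $v$, and add the edge $uv$. Then mark $v$.

**Linking.** For every $u$ retired at this level and every surviving leader $v$ with $\sigma(u,v)\le r_j+\rho_{j-1}$, add the edge $uv$.

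Nothing changes once a single leader remains. The graph $H$ is the union of the edges from all $m$ runs.

### 5.2 Oblivious Dropout

**Theorem 1.** *The graph $H$ always has $O(K\varepsilon^{-1}\log(2/\varepsilon))$ edges. For every nonempty $S$ and every $r\ge0$,*

$$\mathbb E\,\#\{k:d_H(k,S)>(3+\varepsilon)r\}\ \le\ \#\{k:\sigma(k,S)>r\}.\tag{2}$$

*Consequently, $\mathbb E\sum_kd_H(k,S)^p\le(3+\varepsilon)^p\sum_k\sigma(k,S)^p$ for every $p>0$. In particular, the scheme has factor $3+\varepsilon$ against oblivious dropout.*

The proof is in Appendix A.1.

**Convergence Bound.** Suppose the active sets $S_t$ are independent of $H$ and each omits at most $\alpha K$ clients. By (1), Cauchy–Schwarz, and the case $p=2$,

$$\Psi\le(3+\varepsilon)^2\,\frac{\kappa\alpha}{TK}\sum_{t<T}\sum_k\mathbb E\,\sigma(k,S_t)^2 .$$

Under friend presence, the right side of (2) vanishes at $r=\sigma_F$. Every possible outcome $H$ then gives every client a substitute within $(3+\varepsilon)\sigma_F$. In that case $\Psi\le(3+\varepsilon)^2\Psi^*$ with linear memory, even if dropout is adaptive.

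### 5.3 Adaptive Dropout

Without friend presence, an adversary who knows $H$ can remove the friends of the leaders. To resist this, we need a sparse graph that retains short exits from *every* region of inactive clients.

**Lemma 1.** *Let $G$ be a graph on $n\le K$ vertices and let $\gamma\in(0,1)$. There is a subgraph $G'$ with $O(n\gamma^{-1}\log^3K)$ edges that has the following property. For every vertex set $A$, at most $\gamma|A|$ vertices of $A$ have a $G$-neighbor outside $A$ but no $G'$-path of at most five edges to a vertex outside $A$.*

Applying this lemma at every distance scale gives our second upper bound. The proofs are in Appendices A.2 and A.3.

**Theorem 2.** *For every table $\sigma$ there is a graph $H$ with $O(K\varepsilon^{-3}\log^5(K/\varepsilon))$ edges such that, for all nonempty $S$,*

$$\sum_kd_H(k,S)\le(5+\varepsilon)\sum_k\sigma(k,S).$$

**Convergence Bound.** By (1), $\Psi\le(5+\varepsilon)^2\frac{\kappa}{T}\sum_t\mathbb E\,V(S_t)^2$. This is the full-table bound up to a constant, with no restriction on which clients drop out.

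## 6 Lower Bounds

The next two theorems apply to all schemes, whether or not they store a graph. They hold for each fixed $\varepsilon\in(0,1]$ and infinitely many $K$, with implied constants depending only on $\varepsilon$. The proofs are in Appendix B.

**Theorem 3.** *Against oblivious dropout,*

*(a) a substitution scheme with factor $3-\varepsilon$ needs $\Omega(K^2)$ bits;*

*(b) a reweighting scheme with factor $3-\varepsilon$ needs $K^{1+\Omega(1/\log\log K)}$ bits.*

**Theorem 4.** *Against adaptive dropout, a substitution scheme with factor $5-\varepsilon$ needs $K^{1+\Omega(1/\log\log K)}$ bits.*

The hard tables have entries in $\{0,\dots,5\}$, so on them our graphs use $O(\log K)$ bits per edge. Since $K^{\Omega(1/\log\log K)}$ exceeds every power of $\log K$, the constants $3$ and $5$ are the exact thresholds for memory $K\,\mathrm{polylog}\,K$.

**Remark on the Dropout Ratio.** Most clients drop out in the hard instances. Theorems 3(a) and 4 extend to any fixed ratio $\alpha>0$ by adding always-active clients at the maximum distance from the original ones. These clients are never better substitutes than an original active client.

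## 7 Conclusion

This paper determined how accurate friend substitution can be with near-linear memory. The loss relative to the full table is a factor of $3$ under oblivious dropout and $5$ under adaptive dropout, up to an arbitrarily small $\varepsilon$. Two points remain open. For reweighting under adaptive dropout, our results place the threshold only in $[3,5]$. We also do not determine the exact memory requirement in the settings of Theorems 3(b) and 4.

## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Theorem 1

Fix a run. Let $\ell_j(k)$ be the leader of $k$ after level $j$, with $\ell_{-1}(k)=k$. Since $r_{j-1}\le\theta r_j$ and $\theta\le1/9$, induction gives $\rho_j\le3r_j$.

**Size.** Leaders that survive level $j$ are pairwise more than $2(r_j+\rho_{j-1})$ apart. A retiring client therefore creates one merging edge and at most one linking edge. Each client retires at most once per run, so $|H|\le2mK$, and $m=O(\varepsilon^{-1}\log(2/\varepsilon))$.

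**Distances.** By induction along the merging edges,

$$d_H(k,\ell_j(k))\le\rho_{j-1}+2(r_j+\rho_{j-1})=\rho_j .$$

Suppose $v=\ell_j(k)$ satisfies $\sigma(v,s)\le r_j$ for some $s\in S$, and let $u=\ell_{j-1}(s)$. Then $\sigma(u,v)\le r_j+\rho_{j-1}$. Either $u=v$, or $u$ retired at level $j$ and was linked to $v$. In both cases $d_H(v,s)\le r_j+2\rho_{j-1}$. Hence

$$\sigma(\ell_j(k),S)\le r_j\ \Longrightarrow\ d_H(k,S)\le3r_j+5\rho_{j-1}\le(3+15\theta)r_j.\tag{3}$$

**Group sizes.** Let $n_v$ be the current size of the group led by $v$, with $n_v=0$ after $v$ retires. A single draw can change $n_v$ only if $v$ is an unmarked leader. In that case, let $M$ be the total group size of all unmarked leaders. Let $M_v$ be the total group size of the other unmarked leaders within merging distance of $v$.

Then $n_v$ gains $M_v$ with probability $n_v/M$, loses $n_v$ with probability $M_v/M$, and is otherwise unchanged. Its expected change is zero. A level has at most $K$ draws, so $\mathbb E|\ell_j^{-1}(v)|=1$ for every $v$ and $j$. By (3),

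$$\mathbb E\,\#\{k:d_H(k,S)>(3+15\theta)r_j\}\le\sum_{v:\,\sigma(v,S)>r_j}\mathbb E|\ell_j^{-1}(v)|=\#\{v:\sigma(v,S)>r_j\}.$$

**All radii.** If $r<\sigma_{\min}$, then (2) follows from the case $r_0=0$. Otherwise some run has a radius in $[r,(1+\theta)r)$, and (2) follows because $(3+15\theta)(1+\theta)\le3+\varepsilon$. Integrating (2) against $pr^{p-1}\,dr$ gives the moment bounds. ∎

### A.2 Proof of Lemma 1

**Stars.** While uncovered vertices remain, choose a vertex, covered or not, whose closed neighborhood contains the most uncovered vertices. Those uncovered vertices form a new *cluster*, and we keep their edges to the chosen vertex. This keeps at most $n$ edges, and any two members of a cluster are joined by at most two of them.

Let $z(k)$ be the size of the cluster of $k$. Order the neighbors of any vertex $s$ by the time they are covered. Just before the $j$-th from last is covered, $s$ has at least $j$ uncovered neighbors. That neighbor therefore joins a cluster of size at least $j$, and so $\sum_{k\sim s}1/z(k)\le1+\ln K$. For an edge $e=ks$, put $z(e)=\min\{z(k),z(s)\}$. Then

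$$\sum_e\frac1{z(e)}\le n(1+\ln K).\tag{4}$$

**Sampling.** Let $\gamma'=\gamma/(1+\log_2K)$ and $\delta=8\ln(2K)/\gamma'$. Sample each edge independently with probability $\min\{1,\delta/z(e)\}$.

Let $b\le K$ be a power of two, and let $\mathcal I\subseteq\mathcal D$ be families of clusters of size at least $b$. Define $F(b,\mathcal D,\mathcal I)$ as the set of edges $e$ with $b\le z(e)<2b$ that join a cluster in $\mathcal I$ to a cluster outside $\mathcal D$.

If $|\mathcal D|=a\ge1$ and this set has more than $\gamma'ab$ edges, the sample misses it with probability at most $e^{-\delta\gamma'a/2}=(2K)^{-4a}$. For given $a$ and $b$ there are at most $(2K)^a$ choices of $(\mathcal D,\mathcal I)$. The probability that any such set is missed is therefore at most

$$(1+\log_2K)\sum_{a\ge1}(2K)^{-3a}<\frac14 .$$

By (4) and Markov's inequality, the sample has at most $2\delta n(1+\ln K)$ edges with probability at least $1/2$. Fix a sample that obeys this size bound and misses no such set. Let $G'$ consist of the sample and the stars.

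**Exits.** Fix $A$. Call a cluster *sealed* if it is contained in $A$ and no sampled edge joins it to a cluster that is not contained in $A$. From a vertex in an unsealed cluster, $G'$ reaches the complement of $A$ within $2+1+2$ edges. So every exceptional vertex $k$ lies in a sealed cluster and has a $G$-edge $ks$ with $s\notin A$. Different exceptional vertices give different edges.

Let $\mathcal D_b$ consist of the clusters of size at least $b$ contained in $A$, and let $\mathcal I_b$ consist of the sealed ones among them. Each of the edges $ks$ belongs to some $F(b,\mathcal D_b,\mathcal I_b)$. The outer cluster of any edge in this set has size at least $b$ and is not in $\mathcal D_b$, so it is not contained in $A$. Hence the set contains no sampled edge, and its size is at most $\gamma'b|\mathcal D_b|\le\gamma'|A|$. Summing over $b$ gives at most $\gamma|A|$ exceptions. ∎

### A.3 Proof of Theorem 2

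Let $\theta=\varepsilon/50$. Let $Q_r(k)$ be the component of $k$ in the graph of pairs with $\sigma\le r$. Call $k$ *stable at $r$* if $|Q_{\theta r/K}(k)|>|Q_r(k)|/2$.

**Construction.** Put a minimum spanning tree into $H$. Then do the following for each grid radius $r=(1+\theta)^i$, $i\in\mathbb Z$.

1. Join each unstable client to one stable client within distance $r$, if there is one.
2. Apply Lemma 1 with $\gamma=\theta^2$ to the graph on the unstable clients whose edges are the pairs with $\sigma\le r$. Add the resulting subgraph.

**Size.** Let $J=\lceil\ln(K/\theta)/\ln(1+\theta)\rceil$. If $k$ is unstable at grid index $i$, its component at least doubles between indices $i-J$ and $i$. This happens at most $\log_2K$ times in each residue class modulo $J$. There are thus at most $KJ\log_2K$ pairs of a client and a grid radius at which it is unstable. Each pair accounts for $O(\theta^{-2}\log^3K)$ edges, which gives the stated size.

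**One scale.** Fix $S$ and a grid radius $r$. Two stable clients in the same $r$-component lie in the same $(\theta r/K)$-component, because two strict majorities intersect. The spanning tree joins them by fewer than $K$ edges, each of length at most $\theta r/K$. Together with step 1, this shows that

$$d_H(k,s)\le(1+\theta)r\quad\text{whenever }\sigma(k,s)\le r\text{ and at least one of }k,s\text{ is stable.}$$

Let $A$ be the set of unstable clients $k$ with $d_H(k,S)>\theta r$. Suppose $\sigma(k,s)\le r$ for some $s\in S$, but $d_H(k,S)>(5+\theta)r$. Then $k$ and $s$ are both unstable, $k\in A$, and $s\notin A$. A path of at most five edges from $k$ to the complement of $A$, in the subgraph from step 2, would give $d_H(k,S)\le5r+\theta r$. So $k$ is an exception in Lemma 1, and

$$\#\{k:d_H(k,S)>(5+\theta)r\}\le\#\{k:\sigma(k,S)>r\}+\theta^2\,\#\{k:d_H(k,S)>\theta r\}.$$

**All scales.** By rounding $r$ up to the grid, the same inequality holds for every $r>0$ with $c=(5+\theta)(1+\theta)$ in place of $5+\theta$. Put $X=\sum_kd_H(k,S)$, which is finite because $H$ is connected, and $Y=\sum_k\sigma(k,S)$. Integrating over $r$ gives $X/c\le Y+\theta X$. Therefore

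$$X\le\frac{c}{1-c\theta}\,Y\le\frac{5+7\theta}{1-6\theta}\,Y\le(5+\varepsilon)Y.\qquad∎$$

## Appendix B: Proofs of the Lower Bounds

### B.1 Two Tools

The first tool is the standard maximal inequality that follows from Hoeffding's lemma.

**Lemma 2.** *Suppose each of $2^B$ random variables has mean at most $\mu$ and is a sum of at most $M$ independent terms in $[0,b]$. Then their maximum has expectation at most $\mu+b\sqrt{MB}$.*

**Lemma 3.** *Fix an integer $p\ge10$. For large $n$, let $D=\lfloor e^{n/(5p^2)}\rfloor$. There are a set $\Gamma$ of size $(pn)^n$, maps $\pi_i:\Gamma\to\Gamma$, and functions $h_i:\Gamma\to[0,\frac12]$, for $i\in[D]$, such that:*

1. *$h_i\le1/p$ on $\pi_i(\Gamma)$, and each point has at most $p$ preimages under $\pi_i$;*
2. *$|h_i(\pi_jx)-h_i(x)|\le1/p$ for all $x$ and all $j\ne i$;*
3. *$h_i\le4/p$ on at most a fraction $9/p$ of $\Gamma$.*

*Proof.* Hoeffding's inequality and a union bound give $u_1,\dots,u_D\in\{\pm1\}^n$ with $|\langle u_i,u_j\rangle|\le n/p$ for $i\ne j$, since $D^2e^{-n/(2p^2)}<1$. Let $\Gamma=\mathbb Z_{pn}^n$ and $\chi_i(x)=\langle u_i,x\rangle/(pn)\bmod1$. Let $h_i(x)$ be the distance from $\chi_i(x)$ to the nearest integer.

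Adding $u_i$ to $x$ adds $1/p$ to $\chi_i$ and moves every other $\chi_j$ by at most $1/p^2$. Define $\pi_ix=x+au_i$, where $a\in\{0,\dots,p-1\}$ is the unique value that puts $\chi_i$ in $[0,1/p)$. This gives properties 1 and 2. Property 3 holds because $\chi_i$ is uniformly distributed on the multiples of $1/(pn)$. ∎

In B.3 and B.4, every vertex of a bipartite multigraph lies over a point of $\Gamma$ and inherits its values $h_i$. An *$i$-edge* joins a left vertex over $x$ to a right vertex over $\pi_ix$. Let $S_i$ be the set of right vertices over $\pi_i(\Gamma)$. Call a left vertex *$i$-remote* if $h_i>4/p$ there.

In both constructions $\log K=\Theta(n\log n)$, so $D=K^{\Omega(1/\log\log K)}$. Clients placed on the same vertex are at distance zero.

### B.2 Proof of Theorem 3(a)

Let $p=\lceil40/\varepsilon\rceil$. Take $D$ blocks of $p$ right clients each, and $N=p^2D$ left clients. Join each left client to one member of each block, chosen uniformly and independently. Let $\sigma$ be the graph distance truncated at $3$.

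Suppose the active set is block $i$. Then $KV\le N(1+3/p)$. If $X_i$ left clients are assigned to their own neighbor in the block, then $KC(\phi)\ge3N-2X_i$. Factor $3-\varepsilon$ therefore forces

$$\mathbb EX_i\ge\frac N2\Big(\varepsilon-\frac9p\Big).$$

For a fixed seed and a fixed string, $\sum_iX_i$ is a sum of $ND$ independent Bernoulli variables of mean $1/p$. Apply Lemma 2 for each seed and average to get

$$\frac{ND}{2}\Big(\varepsilon-\frac9p\Big)\le\frac{ND}p+\sqrt{NDB}.$$

Thus $B\ge\varepsilon^2ND/9$. This is $\Omega(K^2)$ because $K=(p^2+p)D$. ∎

### B.3 Proof of Theorem 3(b)

**The instance.** Apply Lemma 3 with $p=\lceil100/\varepsilon\rceil$, and let $N=|\Gamma|$. The left vertices are $\Gamma$, with $p^2$ clients on each. The right vertices are $\Gamma\times[p]$, with one client on each. So $K=(p^2+p)N\le2p^2N$.

For each $i$ and each $y\in\pi_i(\Gamma)$, independently select one of the $p$ right vertices over $y$ uniformly. The $i$-edge of $x$ goes to the vertex selected for $(i,\pi_ix)$. Let $\sigma$ be the graph distance truncated at $3$. Then $KV(S_i)\le p^2N(1+3/p)$.

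**Good weights must find the selected vertices.** Consider the weights returned for $S_i$. Call $s\in S_i$ *heavy* if $\lambda_s>p^4$, and *light* otherwise. There are at most $2N/p^2$ heavy vertices, so at most $2N/p$ left vertices have a heavy $i$-neighbor.

Let $U$ be the set of $i$-remote left vertices whose $i$-neighbor is light. Then $|U|\ge(1-11/p)N$. Let $X_i$ be the total weight on the light vertices selected for $i$.

Use the admissible vector $g_k=3-\sigma(k,U)\ge0$. By properties 1 and 2, only $i$-edges join $U$ to $S_i$. Since the graph is bipartite, a vertex of $S_i$ that is not adjacent to $U$ has $g=0$. The vertices of $S_i$ adjacent to $U$ are light and selected, and have $g=2$. Hence

$$K\,\mathrm{Err}(\lambda)\ge3p^2N(1-11/p)-2X_i .$$

Factor $3-\varepsilon$ therefore forces $\mathbb EX_i\ge p^2N(\varepsilon/2-21/p)$.

**Counting.** For a fixed seed and string, the weights are fixed. Then $\sum_iX_i$ is a sum of at most $DN$ independent terms in $[0,p^4]$, with mean at most $DK/p\le2pDN$. By Lemma 2,

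$$p^2DN\Big(\frac\varepsilon2-\frac{23}p\Big)\le p^4\sqrt{DNB}.$$

Thus $B\ge\varepsilon^2DN/(16p^4)=\Omega(DK)$. ∎

### B.4 Proof of Theorem 4

The adversary repeatedly removes a client that the decoder has just used as a substitute. This forces the decoder to reveal information about many different edges.

**The instance.** Apply Lemma 3 with $p=\lceil176/\varepsilon\rceil$. Let $q=D^4$ and $N=q|\Gamma|$. Both sides of the graph are copies of $\Gamma\times[q]$. Each left vertex carries $p$ clients and each right vertex carries one, so $K=(p+1)N$.

A *slot* is a pair consisting of a left vertex and a label $i\in[D]$. For each slot, with its left vertex over $x$, independently choose the endpoint of its $i$-edge uniformly among the $q$ right vertices over $\pi_ix$. Let $\sigma$ be the graph distance truncated at $5$.

Call the graph *balanced* if every right vertex meets at most $\sqrt D$ edges of each label. Each such count is binomial with mean at most $p$. The graph therefore fails to be balanced with probability at most $ND(ep/\sqrt D)^{\sqrt D}$, which is below $1/2$ for large $n$. A balanced graph has maximum degree at most $D^{3/2}$.

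**Querying the decoder.** Let $t=\lfloor N/(p\sqrt D)\rfloor$, so that $t<N/p\le|S_i|$. For each $i$, start from $S=S_i$ and repeat the following $t$ times:

1. Draw a left client uniformly at random, and let $k$ be its vertex.
2. Let $s$ be that client's substitute under $S$, and record the triple $(i,k,s)$.
3. Remove $s$ from $S$.

This produces $M=Dt=\Theta(N\sqrt D)$ triples, which depend only on the stored string and the draws. Call a triple *good* if $\sigma(k,s)\le3$, the vertex $k$ is $i$-remote, and $k$ was not drawn earlier for the same $i$.

Fix a balanced graph and its string. At any step, at most $t\sqrt D\le N/p$ left vertices have lost their $i$-neighbor, so

$$KV(S)\le pN+4N+5N=pN(1+9/p).$$

Distances between the two sides are $1$, $3$ or $5$. If a fraction $\nu$ of the left clients have a substitute within distance $3$, then $KC(\phi)\ge pN(5-4\nu)$. Factor $5-\varepsilon$ thus gives $\nu\ge\varepsilon/4-12/p$. Given the past, each triple is good with probability at least

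$$\frac\varepsilon4-\frac{12}p-\frac9p-\frac tN\ \ge\ \frac\varepsilon8=:\beta .$$

So at least $\beta M/2$ triples are good with probability at least $\beta/2$. Averaging over the graph,

$$\Pr[\text{the graph is balanced and at least }\beta M/2\text{ triples are good}]\ge\beta/4.\tag{5}$$

**Good triples use different edges.** Now fix an arbitrary string and the draws, and hence the list of triples. Consider a balanced graph in which at least $\beta M/2$ triples of this list are good. For each good triple $(i,k,s)$, fix a path of one or three edges from $k$ to $s$.

The first or the last edge of this path is an $i$-edge. Indeed, if the path had no $i$-edge, properties 1 and 2 would give $h_i(k)\le4/p$. If only its middle edge were an $i$-edge, its second vertex would lie in $S_i$, giving $h_i(k)\le2/p$. Both contradict remoteness. Choose such a first or last $i$-edge and call it the *key* of the triple.

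For a given $i$, the good triples have distinct vertices $k$ and distinct vertices $s$. An edge is therefore the key of at most two triples. Say that two triples *conflict* if the key of one lies on the path of the other. Each path contains keys of at most five other triples, so the conflict graph has average degree at most $10$. By Turán's theorem, there are $m=\lceil\beta M/22\rceil$ pairwise non-conflicting good triples.

Delete their $m$ distinct keys, and call the remaining graph $G'$. Each of the $m$ paths loses only its own key. So for every deleted edge there is a listed triple $(i,k,s)$ such that the edge has label $i$ and either

- joins $k$ to a vertex within $G'$-distance $2$ of $s$, or
- joins $s$ to a vertex within $G'$-distance $2$ of $k$.

A ball of radius $2$ in $G'$ has at most $3D^3$ vertices. Given $G'$, there are thus at most $6MD^3$ candidates for the deleted edges.

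**Counting.** The graph is determined by the set of $m$ deleted slots, the values of all other slots, and a set of $m$ candidates. Each of the $q^{ND}$ graphs is equally likely. For the fixed list, the event in (5) therefore has probability at most

$$\binom{ND}{m}\binom{6MD^3}{m}q^{-m}\le\Big(\frac{6e^2NMD^4}{m^2q}\Big)^m=\big(O(D^{-1/2})\big)^m\le2^{-m}$$

for large $n$. Taking a union bound over the $2^B$ strings and averaging over the draws, (5) gives $2^{B-m}\ge\beta/4$. Hence

$$B\ge m-O(1)=\Omega(K\sqrt D)=K^{1+\Omega(1/\log\log K)}.\qquad∎$$
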